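# Minimax Dynamic Regret in Banach Spaces: Gradient Noise Acts as Drift

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learner that tracks the minimizer of a drifting convex loss usually sees only noisy gradients. We determine the cost of this noise in every infinite-dimensional Banach space, in the worst case over feasible sets of diameter $D$. The losses are $L$-smooth and their total variation is at most a known budget $V$. In each of $T$ rounds the learner receives $K$ gradient samples at its action. We assume that averaging $N$ samples at a point reduces the noise variance to $\sigma^2/N$, as it does for Gaussian noise with time-invariant covariance in any norm. Put $W=V+\sigma\sqrt{TV/(LK)}$. For $LD^2\le V$ and $W\le LD^2T$, the minimax dynamic regret is $LD^2T\,(W/LD^2T)^{\alpha+o(1)}$. Here $\alpha=(r+2)/(2r+2)$, and $r\in[2,\infty]$ is the uniform convexity index of the space. Noise therefore halves the exponent of the average regret in every such space, and about $\sigma^2T/(LV)$ samples per round are necessary and sufficient to undo the loss. A Frank-Wolfe method guarantees $\mathcal O(\sqrt{TV}+T^{3/4}V^{1/4})$. This rate is optimal among all algorithms, up to a logarithm, exactly when the space is not superreflexive.**

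***Index Terms*—Online learning, dynamic regret, Frank-Wolfe algorithm, oracle complexity, uniform convexity.**

## I. Introduction

Online learning from a drifting data source forces a compromise. Averaging gradients over time suppresses their noise, but it also makes them stale. Kalhan et al. [1] studied this compromise for the Frank-Wolfe method. Their guarantees were much weaker with noisy gradients than with exact ones, and they used polynomially many samples per round to close the gap.

Their work leaves open whether the gap belongs to the method or to the problem, and how many samples it takes to close it. Frank-Wolfe does not use the norm in which the losses are smooth, so both questions make sense in every norm. We answer them at that level of generality.

**Dynamic Regret:** Let $\mathcal X$ be a subset of a real Banach space $E$ with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. In round $t$ the learner plays $\mathbf x_t\in\mathcal X$ and receives $K$ noisy samples of $\nabla F_t(\mathbf x_t)$. The losses $F_t$ are fixed in advance. Write $\|F\|_{\mathcal X}=\sup_{\mathcal X}|F|$ and $F^\star=\min_{\mathcal X}F$. The dynamic regret and the loss variation are

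$$\mathbf{Reg}_T^D=\sum_{t=1}^T\big[F_t(\mathbf x_t)-F_t^\star\big],\qquad V_T=\sum_{t=1}^T\|F_t-F_{t-1}\|_{\mathcal X},$$

where $F_0=0$. Given a budget $V\ge V_T$, smoothness $L$, noise level $\sigma$ and diameter $D$, we define

$$W=V+\sigma\sqrt{\frac{TV}{LK}},\qquad \omega=\frac{W}{LD^2T}.\tag{1}$$

**Related Work:** In Euclidean space, the minimax regret with noisy gradients is of order $T^{2/3}V^{1/3}$ [2]. With exact gradients, Frank-Wolfe attains $\mathcal O(\sqrt{T(1+V_T)})$ [3], and acceleration for time-varying losses is studied in [4]. Recent lower bounds for projection-free online learning [5], [6] limit the number of linear optimizations. Ours limit only information, so they also apply to methods that project.

For a fixed Euclidean loss, the optimal error after $N$ samples is the sum of a smoothness term and a noise term of order $N^{-1/2}$ [7]. Stochastic Frank-Wolfe without variance reduction guarantees only $N^{-1/3}$ [8], [9]. Lower bounds with exact gradients are known in $\ell_p$ and Schatten norms [10], [11]; see [12] for recent work on nondual settings. Martingale inequalities govern adversarial regret in general norms [13], [14]. We know of no earlier determination of the noisy smooth rate, static or dynamic, in a general Banach space.

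Several ingredients are borrowed. Our upper bound is an estimate-sequence argument [15]–[17], in which errors accumulate as in [18]. Our hard losses use the local smoothing of [10] and the random sign blocks of [11]. Hiding progress behind a rare event comes from [19]. The tail bound in Appendix B is of the kind studied in [20].

**Contributions:** All results assume smooth convex losses and noise that averages out at the usual rate (Assumptions 1–3). The lower bounds concern the worst feasible set in a given infinite-dimensional space.

- We show that noise acts by enlarging the variation budget from $V$ to $W$, and we find the exponent of the minimax regret (Theorems 1 and 2). In $\ell_p$ and Schatten spaces with $1<p<\infty$, the bounds match up to a constant depending on $p$.
- We prove the lower bound, up to logarithms, for Gaussian noise whose unknown covariance depends on the query point but not on time (Theorem 3).
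- For a fixed bounded loss, we deduce that the optimal error after $N$ samples is $N^{-(r+2)/(3r+2)+o(1)}$ (Corollary 2). In non-superreflexive spaces, no algorithm improves the Frank-Wolfe exponent $1/3$.

| Reference | Geometry | Gradients | Dynamic regret |
|---|---|---|---|
| [1] | Euclidean | noisy | $\mathcal O(T^{5/6}(1+\sqrt{D_T})+\sqrt T\,V_T)$ |
| [2] | Euclidean | noisy | $\Theta(T^{2/3}V^{1/3})$ |
| [3] | Euclidean | exact | $\mathcal O(\sqrt{T(1+V_T)})$ |
| This work | infinite-dimensional, index $r$ | exact | $T(V/T)^{\frac{r+2}{2r+2}+o(1)}$, minimax |
| This work | infinite-dimensional, index $r$ | noisy | $T(V/T)^{\frac{r+2}{4r+4}+o(1)}$, minimax |

TABLE I: Rates for fixed $L,D,\sigma,K$. The gradient variation $D_T$ is defined in [1].

Sec. II describes the algorithm and Sec. III states the bounds. Sec. IV specializes them to common norms, and Sec. V concludes.

## II. Regularized Frank-Wolfe Method

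For $2\le q<\infty$, call $E$ *$q$-convex with constant $C$* if it has a norm $|\cdot|\le\|\cdot\|$ such that

$$\Big|\frac{\mathbf x+\mathbf y}2\Big|^q+\frac12\Big(\frac{\|\mathbf x-\mathbf y\|}{C}\Big)^q\le\frac{|\mathbf x|^q+|\mathbf y|^q}2\qquad\text{for all }\mathbf x,\mathbf y.\tag{2}$$

Taking $\mathbf y=-\mathbf x$ shows that $C\ge1$. By convention, every space is $\infty$-convex with $C=1$.

The *uniform convexity index* $r$ is the infimum of the $q$ for which $E$ is $q$-convex. It is finite exactly when $E$ is superreflexive [13]. We write

$$\alpha_q=\frac{q+2}{2q+2},\qquad\alpha_\infty=\frac12,\qquad\alpha=\alpha_r.$$

Fix $\mathbf v_0\in\mathcal X$. Let $\Phi(\mathbf v)=|\mathbf v-\mathbf v_0|^q/D^q$ if $q<\infty$, and let $\Phi=0$ if $q=\infty$. In both cases $0\le\Phi\le1$ on $\mathcal X$. For a step size $\gamma$, put

$$R=CD,\qquad\varepsilon_\gamma=LR^2\gamma^{1+2/q}.$$

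**Algorithm 1** Batched Regularized Frank-Wolfe

1. **Require** a step size $0<\gamma\le1/2$ and a batch length $b$.
2. **Initialize** $\mathbf d_0=0$ and $\mathbf u_0=\mathbf v_0$.
3. **for** $j=1,2,\dots$ **do**
4. &emsp;**Play** $\mathbf y_j=(1-\gamma)\mathbf u_{j-1}+\gamma\mathbf v_{j-1}$ in each of the next $b$ rounds.
5. &emsp;**Update** $\mathbf d_j=(1-\gamma)\mathbf d_{j-1}+\gamma\hat{\mathbf g}_j$, where $\hat{\mathbf g}_j$ is the mean of the $Kb$ samples.
6. &emsp;**Compute** $\mathbf v_j\in\arg\min_{\mathbf v\in\mathcal X}\{\langle\mathbf d_j,\mathbf v\rangle+2\varepsilon_\gamma\Phi(\mathbf v)\}$.
7. &emsp;**Update** $\mathbf u_j=(1-\gamma)\mathbf u_{j-1}+\gamma\mathbf v_j$.
8. **end for**

For $q=\infty$, step 6 is one linear optimization. The method is then the momentum Frank-Wolfe scheme of [1], with batching and an extrapolated action.

## III. Dynamic Regret Analysis

We work under three assumptions.

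**Assumption 1.** *The set $\mathcal X$ is convex and compact, with diameter at most $D$.*

**Assumption 2.** *Each $F_t$ is convex and differentiable, and $\|\nabla F_t(\mathbf x)-\nabla F_t(\mathbf y)\|_*\le L\|\mathbf x-\mathbf y\|$ on $\mathcal X$.*

**Assumption 3.** *Sample $k$ of round $t$ at the point $\mathbf x$ is $\nabla F_t(\mathbf x)+\boldsymbol\xi_t^k(\mathbf x)$. The noises are centered and independent over $(t,k)$. For every $\mathbf x\in\mathcal X$ and every finite set $S$ of pairs $(t,k)$,*

$$\mathbb E\Big\|\sum_{(t,k)\in S}\boldsymbol\xi_t^k(\mathbf x)\Big\|_*^2\le\sigma^2|S|.$$

Assumption 3 is the usual variance bound $\mathbb E\|\boldsymbol\xi_t^k(\mathbf x)\|_*^2\le\sigma^2$ in two important cases. One is any noise in Hilbert space. The other is Gaussian noise with time-invariant covariance, in any norm. It also follows from the variance bound, up to a constant, when $E^*$ has Rademacher type 2. Some such condition is needed: in $\ell_\infty$, a variance bound alone does not permit dimension-free learning [21].

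Let $I_j$ be the rounds of batch $j$, and let $H_j$ be the mean of $F_t$ over $I_j$. Set $H_0=0$ and $\Delta_j=\|H_j-H_{j-1}\|_{\mathcal X}$.

**Lemma 1.** *Let $E$ be $q$-convex with constant $C$. Under Assumptions 1–3, every complete batch $j\ge1$ satisfies*

$$\mathbb E H_j(\mathbf u_j)-H_j^\star\le2\sum_{i=1}^j(1-\gamma)^{j-i}\Delta_i+\frac{\sigma^2}{2LKb\gamma}+3\varepsilon_\gamma,\tag{3}$$

$$H_j(\mathbf y_{j+1})-H_j^\star\le2\big[H_j(\mathbf u_j)-H_j^\star\big]+\varepsilon_\gamma.\tag{4}$$

The proof is in Appendix A. In (3), the noise has the same effect as an extra drift of order $\sigma^2/(LKb)$ per batch. Balancing it against the true drift produces $W$.

**Theorem 1.** *Let $E$ be $q$-convex with constant $C$, where $2\le q\le\infty$. Suppose that Assumptions 1–3 hold, $V_T\le V$ and $0<W\le LD^2T$. Run Algorithm 1 with*

$$b=\max\Big\{1,\Big\lceil\sigma\sqrt{T/(LKV)}\,\Big\rceil\Big\},\qquad\gamma=\frac12\Big(\frac W{LR^2T}\Big)^{1-\alpha_q}.$$

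*Then*

$$\mathbb E\,\mathbf{Reg}_T^D\le18\,(LC^2D^2T)^{1-\alpha_q}\,W^{\alpha_q}.$$

*Proof.* For $t\in I_{j+1}$, the distance $\|F_t-H_j\|_{\mathcal X}$ is at most the variation accrued in batches $j$ and $j+1$. Replacing $F_t$ by $H_j$ in each such round therefore changes the regret by at most $4bV$ in total.

The difference $H_j-H_{j-1}$ is the mean of $F_t-F_{t-b}$ over $I_j$, where $F_t=0$ for $t\le0$. Hence $\sum_j\Delta_j\le V$. Summing (3) and (4) gives

$$\mathbb E\,\mathbf{Reg}_T^D\le4bV+\frac{4bV}\gamma+\frac{T\sigma^2}{LKb\gamma}+7T\varepsilon_\gamma.$$

The choice of $b$ ensures $bV\le W$ and $T\sigma^2/(LKb)\le W$. The right side is thus at most $7(W/\gamma+T\varepsilon_\gamma)$. Substitute $\gamma$ and use $(1-\alpha_q)(1+2/q)=\alpha_q$. ∎

With $q=\infty$, Theorem 1 bounds the regret of Frank-Wolfe in every norm by

$$18D\Big(\sqrt{LTV}+(L\sigma^2/K)^{1/4}\,T^{3/4}V^{1/4}\Big).\tag{5}$$

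### A. Lower Bounds

The main geometric step turns the index $r$ into a sequence of directions that a learner must discover one at a time.

**Lemma 2.** *Let $E$ be infinite-dimensional with index $r$. Let $m\ge1$, $0<\delta<1$ and $\theta=m^{-1/r}/9$. There are a polytope $\mathcal X$ in the unit ball and a finitely supported random sequence $\mathbf g_1,\dots,\mathbf g_m\in E^*$ with the following properties.*

- *(C1) $\|\sum_{j\in A}\mathbf g_j\|_*\le|A|^{1-1/r}$ for every $A\subseteq\{1,\dots,m\}$.*
- *(C2) $|\langle\mathbf g_j,\mathbf x\rangle|\le5\theta$ for all $j$ and all $\mathbf x\in\mathcal X$. Some $\mathbf x^\star\in\mathcal X$, depending on the sequence, has $\langle\mathbf g_j,\mathbf x^\star\rangle\ge\theta$ for all $j$.*
- *(C3) For every $\mathbf x\in\mathcal X$ and $0\le i<j\le m$,*
$$\mathbb P\big(|\langle\mathbf g_j,\mathbf x\rangle|>\delta\theta\ \big|\ \mathbf g_1,\dots,\mathbf g_i\big)\le\delta.$$

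We call such a sequence a *chain*. Appendix B builds one from long blocks of an extremal martingale.

Below, $c>0$ denotes an absolute constant. The learner may be randomized and computationally unbounded, and it knows $E$, $\mathcal X$ and all parameters.

**Theorem 2.** *Let $E$ be infinite-dimensional, $LD^2\le V$ and $\omega\le1$. There is a polytope of diameter at most $D$ on which every learner has*

$$\mathbb E\,\mathbf{Reg}_T^D\ge\frac{c\,LD^2T\,\omega^\alpha}{\min\{r,\ln(e/\omega)\}}$$

*for some instance that satisfies Assumptions 1–3 and $V_T\le V$.*

The proof, in Appendix C, erases gradients at random. It also shows that when $W\ge2V$, the bound persists if the $K$ samples may be taken at different, adaptively chosen feasible points, as in Meta-Frank-Wolfe [1].

Erasure noise has heavy tails. The next result shows that they are not the cause of the difficulty.

**Theorem 3.** *Under the hypotheses of Theorem 2, let $\Lambda=\ln(eLD^2T/V)$. There is a polytope of diameter at most $D$ on which every learner has*

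$$\mathbb E\,\mathbf{Reg}_T^D\ge c\,\Lambda^{-3}LD^2T\,\omega^\alpha$$

*for some instance with Gaussian noise that satisfies Assumptions 1–3 and $V_T\le V$. The covariance may be singular and is unknown to the learner. It depends on the query point but not on time.*

The proof is in Appendix D.

### B. Minimax Rates

Let $\mathfrak M$ be the supremum, over sets satisfying Assumption 1, of the minimax expected regret under Assumptions 2–3 and $V_T\le V$.

**Corollary 1.** *Let $E$ be infinite-dimensional, $LD^2\le V$ and $\omega\le1$. Then*

$$\mathfrak M=LD^2T\,\omega^{\alpha+o(1)}\qquad(\omega\to0),$$

*where the $o(1)$ term is controlled by $E$ and $\omega$ alone. If $r<\infty$ and $E$ is $r$-convex, then $\mathfrak M\asymp LD^2T\omega^\alpha$ with constants depending on $E$. If $r=\infty$, this holds up to a factor $\ln(e/\omega)$.*

*Proof.* Combine Theorem 2 with Theorem 1, taking $q=r$ or letting $q\downarrow r$. ∎

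Corollary 1 has three consequences.

1. **Noise halves the exponent.** Fix $L,D,K$ and let $V/T\to0$. The average regret is $(V/T)^{\alpha+o(1)}$ with exact gradients, and $(V/T)^{\alpha/2+o(1)}$ for any fixed $\sigma>0$. By Theorem 3, the latter is also the rate for Gaussian noise.
2. **The sample threshold does not depend on the space.** We have $W\le2V$ exactly when $K\ge\sigma^2T/(LV)$. With fewer samples, the regret exceeds its exact-gradient value by the factor $(W/V)^\alpha$, up to the precision of Corollary 1.
3. **Frank-Wolfe has the optimal guarantee exactly when $r=\infty$.** In that case no algorithm improves (5) by more than a logarithm. If $r<\infty$, regularization improves it polynomially.

**Corollary 2.** *Let $E$ be infinite-dimensional and fix $L,D,\sigma>0$. Consider one loss $F$ with $\|F\|_{\mathcal X}\le LD^2$ under Assumptions 1–3. In the worst case over $\mathcal X$, the minimax expected error after $N$ gradient samples is*

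$$N^{-(r+2)/(3r+2)+o(1)}.$$

*The same holds if the noise is required to be Gaussian.*

*Proof.* Apply (3) with $K=1$, $b=\lceil\gamma^{-2-2/q}\rceil$ and $j=\lceil1+2\gamma^{-1}\ln(1/\gamma)\rceil$. Only $\Delta_1$ is nonzero. The error is $\mathcal O(\gamma^{1+2/q})$ after $\mathcal O(\gamma^{-3-2/q}\ln(1/\gamma))$ samples. Take $q=r$ or let $q\downarrow r$.

For the lower bound, use the first block of the instance in Appendix D, with $K=1$ and $V/T\to0$. The loss is fixed throughout this block, which lasts $n\asymp m^{3+2/r}$ rounds. In each of them the expected error is at least $m^{-1-2/r-o(1)}$. Choose $n>N$ with $n\asymp N$, and treat the output as action $N+1$. ∎

## IV. Examples

Table II evaluates Corollary 1. The indices of $\ell_p$ and of the Schatten class $S_p$ are classical, and they are attained [22].

| Norm | $r$ | Exact gradients | Noisy gradients |
|---|---|---|---|
| $\ell_p$, $S_p$, $1<p\le2$ | $2$ | $T^{1/3}V^{2/3}$ | $T^{2/3}V^{1/3}$ |
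| $\ell_p$, $S_p$, $2<p<\infty$ | $p$ | $T(V/T)^{\frac{p+2}{2p+2}}$ | $T(V/T)^{\frac{p+2}{4p+4}}$ |
| $\ell_1$, $\ell_\infty$, nuclear, spectral | $\infty$ | $\sqrt{TV}$ | $T^{3/4}V^{1/4}$ |

TABLE II: Dimension-free minimax regret for fixed $L,D,\sigma,K$. The last row holds up to a logarithm.

**Cubes and spectral balls:** For $\ell_p$ with $2\le p\le\infty$, the hard set in Theorems 2 and 3 can be a cube of dimension polynomial in $T$ (Appendix B). For the spectral norm it can be a ball of matrices of polynomial size, because the chain reads only diagonal entries. For $\ell_1$ and the nuclear norm our construction needs a much larger dimension, and we make no claim about moderate dimensions.

**Plain variance bounds:** James [23] constructed a nonreflexive space $Z$ of type 2. For $E=Z^*$, the dual has type 2 and $r=\infty$. Under the usual variance bound, the gradient at any one point can then be estimated at the Euclidean rate. Nevertheless the minimax regret is $T^{3/4}V^{1/4}$ up to a logarithm, rather than $T^{2/3}V^{1/3}$.

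## V. Conclusions and Future Work

Under Assumptions 1–3, the gap between exact and noisy feedback belongs to the problem. In every infinite-dimensional space, noise replaces the budget $V$ by $W$, and the uniform convexity index sets the exponent.

Several questions remain. Algorithm 1 is tuned with knowledge of $V$, and for finite $q$ its step 6 is not a linear optimization. We have not determined the rate for each individual feasible set, or for noise whose law is the same at every point. When $E^*$ lacks type 2 and only a variance bound is assumed, our lower bounds remain valid but need not be tight.

## Appendix A: Proof of Lemma 1

Write $\hat{\mathbf g}_j=\nabla H_j(\mathbf y_j)+\boldsymbol\xi_j$. Given the past, $\boldsymbol\xi_j$ is centered and $\mathbb E\|\boldsymbol\xi_j\|_*^2\le\sigma^2/(Kb)$. Define affine functions by $\ell_0=0$ and

$$\ell_j(\mathbf v)=(1-\gamma)\ell_{j-1}(\mathbf v)+\gamma\big[H_j(\mathbf y_j)+\langle\hat{\mathbf g}_j,\mathbf v-\mathbf y_j\rangle\big].$$

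The point $\mathbf v_j$ minimizes $\ell_j+2\varepsilon_\gamma\Phi$ over $\mathcal X$. Call the minimum $\Psi_j$, and put $s_j=\|\mathbf v_j-\mathbf v_{j-1}\|$.

Apply (2) at the midpoint of $\mathbf v_{j-1}$ and $\mathbf v_j$. Since $\mathbf v_{j-1}$ is a minimizer, this gives

$$(\ell_{j-1}+2\varepsilon_\gamma\Phi)(\mathbf v_j)\ge\Psi_{j-1}+2\varepsilon_\gamma(s_j/R)^q.$$

For $q=\infty$, omit the last term here and below. Using $\Phi\ge0$ and $\gamma\le1/2$, we obtain

$$\Psi_j\ge(1-\gamma)\Psi_{j-1}+\gamma\big[H_j(\mathbf y_j)+\langle\hat{\mathbf g}_j,\mathbf v_j-\mathbf y_j\rangle\big]+\varepsilon_\gamma(s_j/R)^q.$$

Because $\mathbf u_j-\mathbf y_j=\gamma(\mathbf v_j-\mathbf v_{j-1})$, smoothness and convexity give

$$H_j(\mathbf u_j)\le(1-\gamma)H_j(\mathbf u_{j-1})+\gamma\big[H_j(\mathbf y_j)+\langle\nabla H_j(\mathbf y_j),\mathbf v_j-\mathbf y_j\rangle\big]+\tfrac L2\gamma^2s_j^2.$$

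Let $G_j=H_j(\mathbf u_j)-\Psi_j$, so that $G_0=0$. Subtract the last two displays and use $\gamma\|\boldsymbol\xi_j\|_*s_j\le\|\boldsymbol\xi_j\|_*^2/(2L)+L\gamma^2s_j^2/2$. The result is

$$G_j\le(1-\gamma)G_{j-1}+\Delta_j+\frac{\|\boldsymbol\xi_j\|_*^2}{2L}-\gamma\langle\boldsymbol\xi_j,\mathbf v_{j-1}-\mathbf y_j\rangle+L\gamma^2s_j^2-\varepsilon_\gamma(s_j/R)^q.$$

The inner product has mean zero. With $\tau=s_j/(R\gamma^{1/q})$, the last two terms equal $\gamma\varepsilon_\gamma(\tau^2-\tau^q)\le\gamma\varepsilon_\gamma$. For $q=\infty$ the same bound follows from $s_j\le D$. Hence

$$\mathbb EG_j\le\sum_{i\le j}(1-\gamma)^{j-i}\Delta_i+\frac{\sigma^2}{2LKb\gamma}+\varepsilon_\gamma.$$

Let $\bar H_0=0$ and $\bar H_j=(1-\gamma)\bar H_{j-1}+\gamma H_j$. Convexity gives $\mathbb E\ell_j(\mathbf v)\le\bar H_j(\mathbf v)$ for fixed $\mathbf v$. Induction gives $\|\bar H_j-H_j\|_{\mathcal X}\le\sum_{i\le j}(1-\gamma)^{j-i}\Delta_i$. Evaluating at a minimizer of $H_j$ yields

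$$\mathbb E\Psi_j\le H_j^\star+\sum_{i\le j}(1-\gamma)^{j-i}\Delta_i+2\varepsilon_\gamma.$$

Adding the last two displays proves (3).

For (4), let $\mathbf e=\mathbf u_j-\mathbf u_{j-1}$. Then $\|\mathbf e\|\le\gamma D$ and $\mathbf y_{j+1}=\mathbf u_j+(1-\gamma)\mathbf e$. Smoothness and $H_j(\mathbf u_{j-1})\ge H_j^\star$ give

$$\langle\nabla H_j(\mathbf u_j),\mathbf e\rangle\le H_j(\mathbf u_j)-H_j^\star+\tfrac L2\gamma^2D^2.$$

Insert this in the smoothness bound for $H_j(\mathbf y_{j+1})$ around $\mathbf u_j$, and use $L\gamma^2D^2\le\varepsilon_\gamma$. ∎

## Appendix B: Proof of Lemma 2

It suffices to obtain (C1)–(C3) with some $\theta\ge m^{-1/r}/9$, since the $\mathbf g_j$ can then be scaled down.

**The spaces $\ell_p$, $2\le p\le\infty$.** Take $m$ disjoint blocks of $k=\lceil\delta^{-3}\rceil$ coordinates. Let $\mathcal X$ be the cube of half-width $(mk)^{-1/p}$. Let $\mathbf g_j$ have independent entries $\pm k^{1/p-1}$ on block $j$, and zeros elsewhere. Then (C1) and (C2) hold with $\theta=m^{-1/p}$. For $\mathbf x\in\mathcal X$, the variance of $\langle\mathbf g_j,\mathbf x\rangle$ is at most $\theta^2/k$. Chebyshev's inequality gives (C3).

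**The case $r=2$.** By Dvoretzky's theorem [24], there are $\mathbf e_1^*,\dots,\mathbf e_{mk}^*\in E^*$ with

$$\tfrac12\|\mathbf c\|_2\le\Big\|\sum_ic_i\mathbf e_i^*\Big\|_*\le\|\mathbf c\|_2.$$

By Helly's lemma, every $\mathbf y$ with $\|\mathbf y\|_2\le1/3$ equals $(\langle\mathbf e_i^*,\mathbf x\rangle)_i$ for some $\mathbf x$ in the unit ball. Shrink the $\ell_2$ cube above by a factor 3, lift its vertices in this way, and take their convex hull. The same chain works, with $\theta=m^{-1/2}/3$.

**The case $r>2$.** Let $\epsilon_1,\epsilon_2,\dots$ be independent fair signs. For $\mathbf y\in E^*$ define

$$U_N(\mathbf y)=\sup\mathbb E\Big\|\mathbf y+\sum_{i=1}^N\epsilon_i\mathbf h_i\Big\|_*,\qquad\mathcal R_N=U_N(0).$$

The supremum is over $\mathbf h_i=\mathbf h_i(\epsilon_1,\dots,\epsilon_{i-1})$ with $\|\mathbf h_i\|_*\le1$. We use Pisier's renorming theorem [13] (see also [14]): *if $\mathcal R_N=\mathcal O(N^\beta)$ with $1/2\le\beta<1$, then $E$ is $q$-convex for every $q>1/(1-\beta)$.* Consequently $\mathcal R_N/N^\beta$ is unbounded whenever $1/2<\beta<1-1/r$.

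*Step 1: a tail bound.* Each $U_k$ is 1-Lipschitz, and for $\|\mathbf h\|_*\le1$,

$$U_k(\mathbf y)\ge\tfrac12\big[U_{k-1}(\mathbf y+\mathbf h)+U_{k-1}(\mathbf y-\mathbf h)\big].$$

Let $\mathbf S$ be the sum of any fixed $k$ of the terms $\epsilon_i\mathbf h_i$, and let $\mathbf S_l$ be its partial sums. Then $U_{k-l}(\mathbf S_l)$ is a supermartingale whose martingale part has increments bounded by 1. Azuma's inequality gives

$$\mathbb P\big(\|\mathbf S\|_*>\mathcal R_k+u\big)\le e^{-u^2/(2k)}.\tag{6}$$

*Step 2: extremal blocks.* Choose $\beta\in(1/2,1-1/r)$ with $(4m)^\beta\ge\frac12(4m)^{1-1/r}$. There are arbitrarily large $N$ at which $\mathcal R_N/N^\beta$ reaches a new maximum. For these $N$,

$$\mathcal R_N\ge N^\beta,\qquad\mathcal R_k\le(k/N)^\beta\,\mathcal R_N\quad(k\le N).$$

Take a martingale of length $N$ whose expected norm is at least $\mathcal R_N-1$. Cut it into $4m$ consecutive blocks of length $\lfloor N/4m\rfloor$ and discard the remainder. Let $\mathbf Y_1,\dots,\mathbf Y_{4m}$ be the block sums. The norm of their sum is at most $N$ and has mean at least $\mathcal R_N-4m$. It is therefore at least $\mathcal R_N-4m-1$ with probability at least $1/N$.

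Apply (6) to every union of blocks, with $u=0.01(4m)^{-\beta}\mathcal R_N$. Since $\beta>1/2$, the total failure probability decays faster than any power of $N$. So for large $N$, with probability at least $1/(2N)$,

$$\Big\|\sum_j\mathbf Y_j\Big\|_*>0.99\,\mathcal R_N,\qquad\Big\|\sum_{j\in A}\mathbf Y_j\Big\|_*\le1.01\Big(\frac{|A|}{4m}\Big)^\beta\mathcal R_N\quad\text{for all }A.$$

On this event choose $\mathbf x(\epsilon)$ in the unit ball such that the numbers $a_j=\langle\mathbf Y_j,\mathbf x(\epsilon)\rangle/\mathcal R_N$ sum to at least $0.99$. The largest $2m$ of them sum to less than $0.72$, so the others sum to more than $0.27$. The largest $m$ sum to at most $0.505$. Hence those ranked $m+1,\dots,2m$ lie in $[1/(8m),5/(8m)]$.

By the pigeonhole principle, these ranks are occupied by fixed indices $j_1<\dots<j_m$ on a sub-event $\mathcal E$ with $\mathbb P(\mathcal E)\ge2^{-4m}/(2N)$. Put

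$$\mathbf g_l=\frac{(4m)^\beta\,\mathbf Y_{j_l}}{1.01\,\mathcal R_N},\qquad\theta=\frac{(4m)^\beta}{8.08\,m}\ge\frac{m^{-1/r}}9.$$

On $\mathcal E$, property (C1) holds and $\langle\mathbf g_l,\mathbf x(\epsilon)\rangle\in[\theta,5\theta]$.

*Step 3: a finite tree.* Let $\mathbb Q=\mathbb P(\cdot\mid\mathcal E)$ and $M=\lceil10/\delta^2\rceil$. Sample an $M$-ary tree of depth $m$ as follows. The root carries the empty sign string. A node at depth $l<m$ carries a string through the end of block $j_l$, and a leaf carries a complete string. Children extend their parent's string independently according to $\mathbb Q$. Each non-root node $w$ then determines a functional $\mathbf g_w$, and each leaf $\lambda$ determines a point $\mathbf x_\lambda$.

Suppose that $w$ is not on the path to $\lambda$. Let $s$ be the string at their last common ancestor. Given $s$, the strings of $w$ and $\lambda$ are independent, and the block defining $\mathbf g_w$ comes after $s$. For fixed $\mathbf x$ in the unit ball, the scalar Azuma inequality bounds the $\mathbb P(\cdot\mid s)$-probability of $|\langle\mathbf g_w,\mathbf x\rangle|>\delta\theta/2$ by

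$$\zeta_N=2\exp\big(-\delta^2N^{2\beta-1}/(512m^2)\big).$$

Under $\mathbb Q(\cdot\mid s)$ the bound becomes $\zeta_N/\mathbb P(\mathcal E\mid s)$. Its mean under $\mathbb Q$ is at most $\zeta_N/\mathbb P(\mathcal E)$, which tends to zero. The number of pairs $(w,\lambda)$ does not depend on $N$. So for large $N$, some tree has $|\langle\mathbf g_w,\mathbf x_\lambda\rangle|\le\delta\theta/2$ for all such pairs.

Fix that tree. Let $\mathcal X$ be the convex hull of the $\mathbf x_\lambda$, and read the chain along a uniformly random path. Properties (C1) and (C2) follow.

For (C3), write $\mathbf x=\sum_\lambda\pi_\lambda\mathbf x_\lambda$ as a convex combination, and let $\pi(w)$ be the weight below $w$. Then $|\langle\mathbf g_w,\mathbf x\rangle|\le5\theta\pi(w)+\delta\theta/2$. Given the first $i$ nodes of the path, each later node has $\mathbb E\pi(w)\le1/M$. Markov's inequality gives $\mathbb P(\pi(w)>\delta/10)\le\delta$, which proves (C3). ∎

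## Appendix C: Proof of Theorem 2

Rescaling $\mathbf x$ preserves $LD^2$, $\sigma^2/L$ and $V$, so assume $D=2$. Apply Lemma 2 with

$$m=\lceil2\omega^{\alpha-1}\rceil,\qquad\delta=\frac1{8mT^2}.$$

Then $m^{-2-2/r}\le\omega$ and $m^{-1-2/r}\ge\omega^\alpha/9$. Set

$$a=\min\{2r,\log_2(4m)\},\qquad a'=\frac a{a-1},\qquad\eta=\frac\theta{8m},\qquad\kappa=\frac{L\eta}{16a}.$$

**The loss.** For a chain, let $y_j(\mathbf x)=-\langle\mathbf g_j,\mathbf x\rangle-4j\eta$. Define

$$F(\mathbf x)=\kappa\max_{\boldsymbol\pi}\Big\{\sum_j\pi_jy_j(\mathbf x)-\frac\eta2\|\boldsymbol\pi\|_{a'}^2\Big\},$$

where $\boldsymbol\pi$ ranges over probability vectors. This function is convex, and $\nabla F=-\kappa\sum_j\pi_j\mathbf g_j$ at the maximizer. Thus $\|\nabla F\|_*\le\kappa$. Also $\max_jy_j-\eta/2\le F/\kappa\le\max_jy_j$, so $\|F\|_{\mathcal X}\le6\kappa\theta$.

Let $\mathbf c\ge0$ have decreasing rearrangement $c_{(j)}$. Summation by parts, (C1) and Hölder's inequality give

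$$\Big\|\sum_jc_j\mathbf g_j\Big\|_*\le\sum_jc_{(j)}\,j^{-1/r}\le2\|\mathbf c\|_{a'}.$$

Hence $\mathbf c\mapsto\sum_jc_j\mathbf g_j$ has norm at most 4 on $\ell_{a'}$. The penalty is $\eta/(a-1)$-strongly convex in $\ell_{a'}$, so the maximizer is $(a/\eta)$-Lipschitz from $\ell_a$ to $\ell_{a'}$. It follows that $F$ is smooth with constant $16\kappa a/\eta=L$.

The partial derivatives of the penalty lie in $[0,\eta]$. By the optimality conditions, $\pi_j=0$ whenever $y_j<\max_ly_l-\eta$. Together with (C2), this proves the following property.

**(P)** *Let $0\le i<m$, and suppose that $|\langle\mathbf g_j,\mathbf x\rangle|\le\eta$ for all $j>i$. Then $\nabla F(\mathbf x)$ is determined by $\mathbf x,\mathbf g_1,\dots,\mathbf g_{i+1}$, and $F(\mathbf x)-F^\star\ge\kappa\theta/2$.*

**The instance.** Put

$$\rho=\frac{\kappa^2}{\kappa^2+\sigma^2},\qquad\bar\rho=\min\{1,K\rho\},\qquad n=\Big\lceil\frac m{4\bar\rho}\Big\rceil.$$

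Split time into blocks of $n$ rounds, and use an independent chain and its loss in each block. Say that $\mathbf x$ *touches* a block if $|\langle\mathbf g_j,\mathbf x\rangle|>\eta$ for some member of its chain.

Attach an independent Bernoulli$(\rho)$ coin $Z$ to every sample. If the current block is the last one that $\mathbf x$ touches, return $(Z/\rho)\nabla F(\mathbf x)$. Otherwise return $\nabla F(\mathbf x)$.

At a fixed $\mathbf x$, noise occurs in at most one block. There it consists of independent scalar multiples of one vector, with variance at most $\kappa^2(1-\rho)/\rho=\sigma^2$. Assumption 3 therefore holds.

**The variation.** We have $V_T\le12\kappa\theta(T/n+1)$ and $12\kappa\theta\le V/2$. Let $u=\kappa\theta/m$. Then

$$Tu\le10^{-4}W,\qquad\kappa^2\le Lu,\qquad12\kappa\theta T/n\le48\bar\rho\,Tu.$$

If $W<2V$, the last quantity is at most $V/2$. If $W\ge2V$, then $W^2\le4\sigma^2TV/(LK)$ and $\bar\rho\le KLu/\sigma^2$. These give $\bar\rho\,Tu\le4\cdot10^{-8}V$. In both cases $V_T\le V$.

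**The regret.** Let $i_t$ be one plus the number of earlier rounds of the current block in which some coin equalled 1, capped at $m$. In round $t$, call the chains of earlier blocks and $\mathbf g_1,\dots,\mathbf g_{i_t}$ of the current block *revealed*. Call an action *blind* if $|\langle\mathbf g,\mathbf x\rangle|\le\eta$ for every unrevealed functional $\mathbf g$.

A blind action touches no later block, and the revealed functionals decide whether it touches the current one. If it does not, every answer is $-\kappa\mathbf g_1$. If it does, each answer is zero unless its coin equals 1. In that event the counter advances, and (P) applies unless the whole chain is already revealed. So the answers to a blind action are a function of the action, the coins, and the functionals revealed by the next round.

Define an auxiliary run by applying this function to every action, blind or not. Condition on the coins and on the learner's random seed. Each auxiliary action then depends only on revealed functionals. By (C3) and a union bound, all auxiliary actions are blind with probability at least $1-mT^2\delta=7/8$. On this event the auxiliary and true runs coincide.

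Since $\mathbb E(i_t-1)\le(n-1)\bar\rho\le m/4$ and $m\ge2$, Markov's inequality gives $\mathbb P(i_t<m)\ge1/2$. By (P), every round has expected regret at least

$$\kappa\theta/8\ge c\,L\omega^\alpha/a.$$

Some realization of the chains attains at least the average total regret. Since $a=\mathcal O(\min\{r,\ln(e/\omega)\})$, the theorem follows.

Finally, suppose that $W\ge2V$ and that samples may be taken at different points. Set $\bar\rho=K\rho$, advance the counter at every successful coin, and divide $\delta$ by $K+1$. The same proof applies. ∎

## Appendix D: Proof of Theorem 3

If $W<2V$, apply Theorem 2 with zero noise. Assume therefore that $W\ge2V$, and again that $D=2$. Put

$$b=\lfloor W/V\rfloor,\qquad k=\lceil\log_2(4b)\rceil,\qquad m=\lceil3\omega^{\alpha-1}\rceil,\qquad\delta=\frac1{64mk^2T^2}.$$

Gaussian noise along a hidden direction would disclose that direction. We therefore disclose $k$ directions at a time and hide only their signs.

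**Hidden signs.** Draw $k$ independent chains $(\mathbf g_j^i)_{j\le m}$ from Lemma 2. Given these, draw each $\bar{\mathbf g}_j^i$ independently from the conditional law of $\mathbf g_j^i$ given $\mathbf g_1^i,\dots,\mathbf g_{j-1}^i$. Let

$$\mathbf h_j^i=(\mathbf g_j^i-\bar{\mathbf g}_j^i)/2.$$

*Level $j$* consists of the $k$ pairs $(\mathbf g_j^i,\bar{\mathbf g}_j^i)$. Given the earlier levels and the unordered pairs of level $j$, their orientations are independent fair signs.

Let $\mathbf x^\star$ be the mean of the $k$ points from (C2). By (C3), outside an event of probability $2mk^2\delta$,

$$\langle\mathbf h_j^i,\mathbf x^\star\rangle\ge\tfrac12(\theta/k-2\delta\theta)\ge\theta':=\theta/(4k)\qquad\text{for all }i,j.\tag{7}$$

**The loss.** Put $P=mk$, $\zeta=\theta'/(4m)$ and $\eta=\zeta/(2\ln(2P+1))$. List the affine functions $-\langle\mathbf h_j^i,\mathbf x\rangle-j\zeta$, level by level, as $y_1,\dots,y_P$. Define $\chi$ by $\chi(-\infty)=0$ and $\chi'(t)=\min\{1,(e^t-1/P)_+\}$. Set

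$$\phi_1=y_1,\qquad\phi_l=\phi_{l-1}+\eta\,\chi\big((y_l-\phi_{l-1})/\eta\big),\qquad F=\kappa\phi_P.$$

Here $\kappa=L\theta/(C_1\Lambda^2m)$ for a large absolute constant $C_1$.

Each step of the recursion is convex and nondecreasing in both arguments. So $\phi_l$ is convex, and its gradient is a convex combination of $\nabla\phi_{l-1}$ and $\nabla y_l$.

We have $t_+\le\chi(t)\le e^t$. For the lower bound, it suffices to check $t=\ln(1+1/P)$, where $\chi(t)=1-\ln(P+1)/P$. Let $Y=\max_ly_l$ and $e_l=e^{(\phi_l-Y)/\eta}$. Then $e_l\le\max\{e_{l-1},1\}+2$, and therefore

$$Y\le\phi_P\le Y+\zeta/2.\tag{8}$$

In particular $\|F\|_{\mathcal X}\le6\kappa\theta$.

Since $\chi''\le\chi'+1/P$, second derivatives along any unit-speed line satisfy, almost everywhere,

$$\phi_l''\le(1-\chi')\phi_{l-1}''+(4/\eta)(\chi'+1/P).$$

Induction gives $\phi_l''\le(4/\eta)(1+l/P)$. For a convex function on the whole space, such a bound is also a Lipschitz constant for the gradient. Both $k$ and $\ln P$ are $\mathcal O(\Lambda)$, so $F$ is $L$-smooth when $C_1$ is large.

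Say that $\mathbf x$ *touches* level $j$ if $\max_i|\langle\mathbf h_j^i,\mathbf x\rangle|>\zeta/4$. Say that it *solves* level $j$ if $\min_i\langle\mathbf h_j^i,\mathbf x\rangle>\zeta/4$. Let $J=J(\mathbf x)$ be the first level that $\mathbf x$ does not solve and after which it touches no level. If there is none, let $J=m$.

Every affine function after level $J$ is at least $\zeta/2\ge\eta\ln P$ below the running value, so it has no effect. Hence $\nabla F(\mathbf x)/\kappa$ is a convex combination of

$$\mathbf w_0=\nabla\phi_{(J-1)k}(\mathbf x),\qquad\mathbf w_i=-\mathbf h_J^i\quad(1\le i\le k),$$

with $\mathbf w_0=0$ when $J=1$. Moreover, if (7) holds and $\mathbf x$ fails to solve some level, then (8) gives

$$F(\mathbf x)-F^\star\ge3\kappa\theta'/4.\tag{9}$$

**The instance.** Use independent copies of $F$ on blocks of $n=\lfloor b(m-1)/2\rfloor\ge bm/6$ rounds. We have $\kappa\theta/m\le L\omega/C_1$ and $b\ge W/(2V)$. For large $C_1$, it follows that $V_T\le12\kappa\theta(T/n+1)\le V$.

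At a point $\mathbf x$, take the vectors $\mathbf w_i$ from the last block in which $\mathbf x$ touches some level. In every round, use the noise

$$\frac\sigma{k+1}\sum_{i=0}^kZ_i\mathbf w_i,$$

with fresh independent standard normal $Z_i$. If there is no such block, use zero noise. This law is Gaussian and time-invariant, with second moment at most $\sigma^2$. So Assumption 3 holds.

From $W^2\le4\sigma^2TV/(LK)$ we get $KbL^2\omega\le\sigma^2$. For large $C_1$, this implies

$$Kb\,\kappa^2(k+1)^2\le\sigma^2/4.\tag{10}$$

**The auxiliary run.** Divide each block into stages $2,\dots,m$. In stage $j$, disclose all earlier blocks, the levels before $j$, and the unordered pairs of level $j$. The stage ends when an action solves level $j$. That round's answers are counted in the next stage. After stage $m$, disclose the whole block.

In the auxiliary run, compute the answers in stage $j$ as though the action touched no later level or block. The event of being in stage $j$, and the action taken there, do not depend on those later functionals. Now apply (C3) and a union bound. With probability at least $3/4$, the auxiliary and true runs coincide and (7) holds in every block.

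**The length of a stage.** Consider an auxiliary action in stage $j$ that does not solve level $j$. The disclosed information determines $J(\mathbf x)\le j$ and the noise law, since touching does not depend on the hidden signs.

If $J(\mathbf x)<j$, it also determines the mean of the answer. If $J(\mathbf x)=j$, then $\mathbf x$ touches the current block. Each answer is then a known linear image of a Gaussian vector in $\mathbb R^{k+1}$. This vector has covariance $\sigma^2(k+1)^{-2}I$, and its mean has Euclidean norm at most $\kappa$.

Compare with the experiment in which these means are replaced by zero. There the actions are independent of the hidden signs. Each action solves level $j$ for at most one sign pattern, so one of the first $b$ actions solves it with probability at most $b2^{-k}\le1/4$.

By the chain rule and (10), the relative entropy between the two experiments over $b$ rounds is at most $1/8$. Pinsker's inequality bounds their total variation distance by $1/4$. Thus each stage, given its history, requires more than $b$ rounds with probability at least $1/2$.

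**The regret.** With probability at least $1/2$, at least $(m-1)/2$ stages are this long, and the block ends before stage $m$ does. Combining this with the coupling event and (9), every round has expected regret at least

$$\frac{3\kappa\theta'}{16}\ge c\,\Lambda^{-3}L\,\omega^\alpha.$$

Averaging over the random instance completes the proof. ∎

## References

[1] D. S. Kalhan, A. S. Bedi, A. Koppel, K. Rajawat, H. Hassani, A. Gupta, and A. Banerjee, "Dynamic online learning via Frank-Wolfe algorithm," *IEEE Trans. Signal Process.*, 2021.

[2] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Oper. Res.*, 2015.

[3] Y. Wan, L. Zhang, and M. Song, "Improved dynamic regret for online Frank-Wolfe," *COLT*, 2023.

[4] T. Kamijima, N. Marumo, and A. Takeda, "Accelerated proximal gradient method for non-strongly convex time-varying optimization," arXiv:2610.11425, 2026.

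[5] J. Weibel, P. Gaillard, W. Koolen, and A. Taylor, "An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles," arXiv:2610.37845, 2026.

[6] V. Aggarwal, "Sharp oracle-regret tradeoffs for projection-free online convex optimization," arXiv:2610.00254, 2026.

[7] G. Lan, "An optimal method for stochastic composite optimization," *Math. Program.*, 2012.

[8] E. Hazan and H. Luo, "Variance-reduced and projection-free stochastic optimization," *ICML*, 2016.

[9] A. Mokhtari, H. Hassani, and A. Karbasi, "Stochastic conditional gradient methods: From convex minimization to submodular maximization," *JMLR*, 2020.

[10] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, 2015.

[11] J. Diakonikolas and C. Guzmán, "Lower bounds for parallel and randomized convex optimization," *JMLR*, 2020.

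[12] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina, "The first-order oracle complexity of Lipschitz convex optimization in nondual settings," arXiv:2609.20687, 2026.

[13] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel J. Math.*, 1975.

[14] N. Srebro, K. Sridharan, and A. Tewari, "On the universality of online mirror descent," *NeurIPS*, 2011.

[15] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, 2005.

[16] G. Lan, "The complexity of large-scale convex programming under a linear optimization oracle," arXiv:1309.5550, 2013.

[17] A. d'Aspremont, C. Guzmán, and M. Jaggi, "Optimal affine-invariant smooth minimization algorithms," *SIAM J. Optim.*, 2018.

[18] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, 2014.

[19] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

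[20] A. Rakhlin and K. Sridharan, "On equivalence of martingale tail bounds and deterministic regret inequalities," *COLT*, 2017.

[21] A. Agarwal, P. L. Bartlett, P. Ravikumar, and M. J. Wainwright, "Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization," *IEEE Trans. Inf. Theory*, 2012.

[22] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, 1994.

[23] R. C. James, "Nonreflexive spaces of type 2," *Israel J. Math.*, 1978.

[24] A. Dvoretzky, "Some results on convex bodies and Banach spaces," *Proc. Internat. Sympos. Linear Spaces*, 1961.
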